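\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\ov}{\overline{v}}
\newcommand{\ow}{\overline{w}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\eps}{\varepsilon}
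\newcommand{\dd}{\mathrm{d}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gph}{gph}

\title{Graphical derivatives of normal cone maps beyond cone reducibility: a rate condition and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the graphical derivative of the normal cone mapping to a finite dimensional, metrically subregular constraint $g(x)\in K$, where $g$ is of class $C^2$ and $K$ is an arbitrary closed convex set. Two rates govern the problem: the drift $\rho(t)$ of approximate Lagrange multipliers, and the distance $r(t)$ by which a direction must be moved to realize the curvature of $K$ at step $t$. We prove that the normal cone mapping is proto-differentiable, with the usual multiplier formula, whenever $\rho(t)r(t)=o(t)$. Conversely, if the formula holds for all multiplier-preserving linear couplings of a given convex set with copies of a given system, then the rates of that set and that system satisfy this condition. We also show that parabolic derivability and regularity, so far used as sufficient conditions, are necessary in the following sense. A convex set has these properties at a point if and only if its projection remains directionally differentiable there whenever the set is combined, affinely and under Robinson's condition, with a norm cone at its vertex.
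\end{abstract}

\section{Introduction}\label{sec1}

The response of a variational problem to small perturbations is described by generalized derivatives of the normal cone mapping to its feasible set; see Rockafellar and Wets \cite{RW98} and Bonnans and Shapiro \cite{BS00}. For a polyhedral set the graphical derivative of this mapping is determined by the critical cone. For a curved constraint it has to be assembled from the Lagrange multipliers and a curvature term, and one would like to know for which constraints this can be done.

\medskip

Let $\X$ and $\Y$ be Euclidean spaces, let $g\!:\X\to\Y$ be of class $C^2$, and let $K\subseteq\Y$ be closed and convex. Put $\Gamma:=g^{-1}(K)$. Fix $\ox\in\Gamma$ and $\ov\in\N_\Gamma(\ox)$, and write
\[
 \oy:=g(\ox),\quad A:=g'(\ox),\quad
 \M_{\ox}(v):=\{\lambda\in\N_K(\oy)\mid A^*\lambda=v\},\quad \Lambda:=\M_{\ox}(\ov).
\]
We call $(g,K,\ox,\ov)$ a \emph{system} if the metric subregularity condition
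\begin{equation}\label{MSCQ}
 \dist(x,\Gamma)\le\kappa\dist(g(x),K)\quad\text{for all $x$ near $\ox$}
\end{equation}
holds with some $\kappa>0$. Then $\Lambda\ne\emptyset$. We say that \emph{the chain rule holds} for the system if the indicator function $\delta_\Gamma$ is twice epi-differentiable at $\ox$ for $\ov$ and its second subderivative equals
\begin{equation}\label{Q}
 Q(d):=\sup_{\lambda\in\Lambda}\big\{\ip{\lambda}{g''(\ox)(d,d)}+\dd\delta_K(\oy|\lambda)(Ad)\big\}.
\end{equation}
In this case $\N_\Gamma$ is proto-differentiable and $D\N_\Gamma(\ox|\ov)=\frac12\partial Q$. This formula yields a test for the isolated calmness of solution maps of the form
\begin{equation}\label{GE}
 \mathcal{S}(p):=\{x\in\X\mid 0\in F(p,x)+\N_\Gamma(x)\}.
\end{equation}

Early formulas for nonpolyhedral $K$, such as those of Mordukhovich, Outrata and Ram\'irez \cite{MOR15}, required nondegeneracy of the reference point. For a $C^2$-cone reducible set $K$, Liu, Sun and Pan \cite{LSP19} replaced nondegeneracy by the strict Robinson constraint qualification (SRCQ)
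\begin{equation}\label{SRCQ}
 A\X+\T_K(\oy)\cap\ol^{\perp}=\Y,\qquad \ol\in\Lambda.
\end{equation}
Their upper estimate rests on two facts: $\N_K$ is calm, and the SRCQ makes $\M_{\ox}$ isolated calm. Together these force the multipliers to move at a linear rate. Linear rate conditions also underlie the calculus of Benko \cite{Benko21}.

\medskip

A second line of work asks nothing of the multipliers and relies on the regularity of $K$. Bonnans, Cominetti and Shapiro \cite{BCS98} proved that projections onto second order regular convex sets are directionally differentiable. Gfrerer and Mordukhovich \cite{GM19} computed $D\N_\Gamma$ under \eqref{MSCQ} alone when $K$ is $C^2$-cone reducible at $\oy$. The most general result of this kind known to us is due to Mohammadi, Mordukhovich and Sarabi \cite{MMS21}, who proved the chain rule for parabolically derivable and parabolically regular $K$; see \cite{MS20} for functions. All these hypotheses are sufficient conditions. They leave open whether either kind is necessary, and whether one can be traded for the other.

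\medskip

In this work we answer both questions. To a system we attach the \emph{drift} $\rho(t)$ of its approximate multipliers, which always lies between $t$ and $o(1)$. To a convex set we attach \emph{recovery distances} $r(t)$, which are $o(1)$ for twice epi-differentiable indicators and $O(t)$ in the parabolic case. Theorem \ref{chain} proves the chain rule for every closed convex $K$ under the condition
\begin{equation}\label{rate}
 \rho(t)\,r(t)=o(t)\quad\text{as }t\downarrow0.
\end{equation}
The two lines of work above are the two ends of \eqref{rate}. Theorem \ref{converse} is the converse. Take any one system and any one closed convex set $C$, and couple $C$ linearly to finitely many copies of the system without changing the multipliers. If the chain rule holds for all such couplings, then the drift of the system and the recovery distances of $C$ satisfy \eqref{rate}. The necessity thus refers to this family of couplings, and not to a single fixed constraint.

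\medskip

Section \ref{sec4} gives three characterizations.
\begin{itemize}
\item A closed convex set is parabolically derivable and regular at a point if and only if its affine combinations with a norm cone at the vertex, under Robinson's constraint qualification, all have directionally differentiable projections there (Theorem \ref{thm-parabolic}). Thus no larger class of convex sets admits a calculus that is stable under these operations.
\item The sets that can be coupled with all everywhere $C^2$-cone reducible systems satisfying Robinson's condition are those with $r(t)=O(t^{1-\gamma})$ for all $\gamma>0$. For semialgebraic sets this means $r(t)=O(t)$, and Lorentz cones suffice as tests (Theorem \ref{thm-reducible}).
\item A cone reducible system with Robinson's condition and a unique multiplier can be coupled with all convex sets having proto-differentiable normal cone maps if and only if it satisfies the SRCQ (Theorem \ref{thm-SRCQ}).
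\end{itemize}

We write $\T_\Omega$ and $\N_\Omega$ for the contingent and limiting normal cones, $\Pi_\Omega$ for the projection, $\sigma(\cdot,\Omega)$ for the support function and $\partial$ for the limiting subdifferential. The polar of a cone $T$ is $T^\circ$. Robinson's constraint qualification (Robinson's CQ) means ${\rm Ker}A^*\cap\N_K(\oy)=\{0\}$. It follows from \eqref{SRCQ} and implies \eqref{MSCQ}.

\section{Preliminaries}\label{sec2}

Let $\Omega$ be a closed set, $\oz\in\Omega$ and $w\in\N_\Omega(\oz)$. For $t>0$ put
\[
 \Delta_t^2\delta_\Omega(\oz|w)(h):=\begin{cases}-2\ip{w}{h}/t&\text{if }\oz+th\in\Omega,\\ +\infty&\text{otherwise.}\end{cases}
\]
The second subderivative $\dd\delta_\Omega(\oz|w)(h)$ is the lower limit of $\Delta_t^2\delta_\Omega(\oz|w)(h')$ as $t\downarrow0$ and $h'\to h$. The indicator is twice epi-differentiable at $\oz$ for $w$ if, for every $h$ and every sequence $t_k\downarrow0$, this value is the limit along some sequence $h_k\to h$. The graph of $D\N_\Omega(\oz|w)$ is $\T_{\gph\N_\Omega}(\oz,w)$, and $\N_\Omega$ is proto-differentiable if this cone is the full limit of $t^{-1}(\gph\N_\Omega-(\oz,w))$.

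\begin{lemma}\label{RW}(see \cite[Theorem 13.40 and Corollary 13.43]{RW98})
Let $\Omega$ be prox-regular at $\oz$. Then $\delta_\Omega$ is twice epi-differentiable at $\oz$ for $w$ if and only if $\N_\Omega$ is proto-differentiable there, in which case $D\N_\Omega(\oz|w)=\frac12\partial\,\dd\delta_\Omega(\oz|w)$. For convex $\Omega$, both properties are equivalent to the directional differentiability of $\Pi_\Omega$ at $\oz+w$.
\end{lemma}

The lemma applies to $\Gamma$. Indeed, under \eqref{MSCQ} every normal $v$ to $\Gamma$ near $\ox$ has a multiplier of norm at most $\kappa\|v\|$, so $\Gamma$ is prox-regular at $\ox$; see \cite{MMS21}.

\subsection{Calm normal cone maps and cone reducible sets}

For a closed convex set $K$ and $\oy\in K$, write
\[
 T:=\T_K(\oy),\qquad N:=\N_K(\oy),\qquad \phi(\lambda):=\sigma(\lambda,K-\oy).
\]
The function $\phi$ is nonnegative, sublinear and lower semicontinuous, and its zero set is $N$. For every $\ell>0$,
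\begin{equation}\label{dual-dist}
 \ell\dist(\oy+y,K)=\max_{\|\lambda\|\le\ell}\{\ip{\lambda}{y}-\phi(\lambda)\}.
\end{equation}
We say that $\N_K$ is \emph{calm at} $\oy$ if there is $c>0$ such that
\[
 \dist(\lambda,N)\le c\|\lambda\|\|y-\oy\|\quad\text{for all }(y,\lambda)\in\gph\N_K.
\]
Since the values of $\N_K$ are cones, this is the usual calmness at $\oy$ for the origin. The next lemma is a form of the known link between calmness and quadratic growth \cite{AG08}.

\begin{lemma}\label{calm}
The following are equivalent:
\begin{itemize}
\item[(a)] $\N_K$ is calm at $\oy$;
\item[(b)] there is $c>0$ such that $\dist(\lambda,N)^2\le c\|\lambda\|\phi(\lambda)$ for all $\lambda\in\Y$;
\item[(c)] there is $c>0$ such that $\dist(\oy+h,K)\le c\|h\|^2$ for all $h\in T$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume (a), let $\|\lambda\|=1$ and put $y:=\Pi_K(\oy+\lambda)$. The vector $\lambda-(y-\oy)$ lies in $\N_K(y)$ and has norm at most one. Also $\|y-\oy\|^2\le\ip{\lambda}{y-\oy}\le\phi(\lambda)$. Hence $\dist(\lambda,N)\le(1+c)\sqrt{\phi(\lambda)}$, which gives (b). Conversely, each $\lambda\in\N_K(y)$ satisfies $\phi(\lambda)=\ip{\lambda}{y-\oy}\le\dist(\lambda,N)\|y-\oy\|$, so (b) implies (a).

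Since $\ip{\lambda}{h}\le\dist(\lambda,N)\|h\|$ for $h\in T$, statement (c) follows from (b) and \eqref{dual-dist}. Finally, assume (c), let $\|\lambda\|=1$ and put $h:=\Pi_T(\lambda)/(2c)$. Then $\phi(\lambda)\ge\ip{\lambda}{h}-c\|h\|^2=\dist(\lambda,N)^2/(4c)$.
\end{proof}

The set $K$ is $C^2$-cone reducible at $\oy$ if it agrees near $\oy$ with $\Xi^{-1}(D)$, where $D$ is a pointed closed convex cone and $\Xi$ is a $C^2$ map with $\Xi(\oy)=0$ and $\Xi'(\oy)$ onto \cite[Definition 3.135]{BS00}. In this case $\N_K$ is calm at $\oy$ by \cite[Theorem 2.1]{LSP19}. Let $R$ be the pseudoinverse of $\Xi'(\oy)$ and put
\begin{equation}\label{Phi}
 \Phi(y):=R\,\Xi(y)+\Pi_{{\rm Ker}\,\Xi'(\oy)}(y-\oy).
\end{equation}
Then $\Phi'(\oy)=I$ and $\Xi'(\oy)\Phi=\Xi$. So $\Phi$ is a local $C^2$ diffeomorphism that carries $K$ near $\oy$ onto $T=\Xi'(\oy)^{-1}D$ near the origin.

\subsection{Recovery distances of a convex set}

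For $\lambda\in N$, the function $\dd\delta_K(\oy|\lambda)$ is nonnegative, vanishes at the origin, and is infinite outside $T\cap\lambda^\perp$.

\begin{definition}\label{def-r}
Let $\lambda\in N$, let $\dd\delta_K(\oy|\lambda)(h)<\infty$ and let $\eps>0$. The corresponding recovery distance is
\[
 r_\eps(t):=\inf\big\{\|h'-h\|\ \big|\ \Delta_t^2\delta_K(\oy|\lambda)(h')\le\dd\delta_K(\oy|\lambda)(h)+\eps\big\}\in[0,\infty].
\]
Given a function $\rho$ with $\rho(t)\ge t$, we call $K$ $\rho$-regular at $\oy$ for $\lambda$ if $\rho(t)r_\eps(t)=o(t)$ for each such $h$ and $\eps$.
\end{definition}

No uniformity in $h$ or $\eps$ is required. The infimum is attained when it is finite, and it is zero for $h=0$. For $\rho(t)=t$, the property is precisely twice epi-differentiability. The second subderivative for a Cartesian product is at least the sum of those for its factors. Hence a bound on the order of all recovery distances passes from the factors to the product.

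The following lemma shows that only the displacement orthogonal to $h$ matters.

\begin{lemma}\label{transversal}
Let $h\ne0$, $\alpha:=\dd\delta_K(\oy|\lambda)(h)<\infty$ and $\eps>0$. Let $P$ be the projection onto $h^\perp$, and choose $\theta\in(1,2]$ with $\theta\alpha<\alpha+\eps$. If $t_k\downarrow0$, $h_k\to h$ and $\Delta^2_{\theta t_k}\delta_K(\oy|\lambda)(h_k)\to\alpha$, then $r_\eps(t_k)\le2\|Ph_k\|$ for large $k$.
\end{lemma}
\begin{proof}
Write $h_k=\beta_kh+Ph_k$ with $\beta_k\to1$, and put $h_k':=h_k/\beta_k$. For large $k$, the point $\oy+t_kh_k'$ lies between $\oy$ and $\oy+\theta t_kh_k$, hence in $K$. Its difference quotient at step $t_k$ tends to $\theta\alpha$, and $\|h_k'-h\|=\|Ph_k\|/\beta_k$.
\end{proof}

For $h\in T$ put $K_t:=2t^{-2}(K-\oy-th)$. We say that $K$ is \emph{parabolically derivable and regular at} $\oy$ if, for each $h\in T$, the sets $K_t$ converge as $t\downarrow0$ to a nonempty set $\T_K^2(\oy,h)$ and
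\begin{equation}\label{parabolic}
 \dd\delta_K(\oy|\lambda)(h)=-\sigma\big(\lambda,\T^2_K(\oy,h)\big)\quad\text{for all }\lambda\in N\cap h^\perp;
\end{equation}
cf.\ \cite[Definitions 13.11 and 13.65]{RW98}. The supremum in \eqref{parabolic} need not be attained.

\begin{proposition}\label{prop-parabolic}
The set $K$ is parabolically derivable and regular at $\oy$ if and only if all its recovery distances at $\oy$, for all $\lambda\in N$, are $O(t)$. This is the case if $K$ is $C^2$-cone reducible at $\oy$.
\end{proposition}
\begin{proof}
For $\lambda\in N\cap h^\perp$ and $w\in K_t$ we have
\begin{equation}\label{quot}
 \Delta^2_t\delta_K(\oy|\lambda)(h+tw/2)=-\ip{\lambda}{w}.
\end{equation}
For the ``only if'' part, choose $w\in\T_K^2(\oy,h)$ nearly optimal in \eqref{parabolic} and approximate it by points of $K_t$.

For the ``if'' part, let $h\in T$. The assumption for $\lambda=0$ shows that $\dist(0,K_t)$ is bounded for small $t$. So every sequence $t_k\downarrow0$ has a subsequence along which $K_{t_k}$ converges to a nonempty closed convex set $S$. Let $\lambda\in N\cap h^\perp$. By \eqref{quot}, $\dd\delta_K(\oy|\lambda)(h)\le-\sigma(\lambda,S)<\infty$, and the bounds $r_\eps(t)=O(t)$ give equality.

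Next let $w_k\in K_{t_k}$ tend to $w\in S$, and let $\beta>0$. Mix the point $\oy+t_kh+t_k^2w_k/2$ with any $y\in K$, giving $y$ the weight $\beta t_k^2/2$. This shows that $w+\beta(y-\oy)\in S$. Mixing it with $\oy$, with weight $\beta t_k/2$, shows that $w-\beta h\in S$. Hence $\sigma(\lambda,S)=\infty$ for $\lambda\notin N\cap h^\perp$. The support function of $S$ is therefore independent of the subsequence. Thus $K_t\to S$ and \eqref{parabolic} holds.

If $K$ is cone reducible at $\oy$, let $\Psi$ be the local inverse of \eqref{Phi}. The points of $K$ near $\oy$ are the points $\Psi(tu)=\oy+th'$ with $u\in T$. For bounded $u$ we have $h'=u+O(t)$, and the difference quotient equals $-2\ip{\lambda}{u}/t-\ip{\lambda}{\Psi''(0)(u,u)}+o(1)$. For $h\in T\cap\lambda^\perp$ the lower limit is therefore realized by $u=h$, which gives $r_\eps(t)=O(t)$.
\end{proof}

Intermediate rates do occur, even when the normal cone mapping is calm.

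\begin{example}\label{ex-set}\rm
Let $I\subseteq(0,1]$ accumulate at $0$, and let $a\!:I\to(0,1]$ satisfy $a(\tau)/\tau\to\infty$ as $\tau\to0$. Let $C_a\subseteq\R^3$ be the epigraph of
\[
 f(p,q):=\max\Big\{0,\ p,\ \sup_{\tau\in I}\big(a(\tau)p+\tau q-\tau^2\big)\Big\}.
\]
Since $0\le f(p,q)-\max\{0,p\}\le q^2/4$, Lemma \ref{calm} shows that $\N_{C_a}$ is calm at $0$. Take the normal $\ow=(0,0,-1)$. The tangent directions orthogonal to it are $h=(p,q,0)$ with $p\le0$. Put $\omega(0):=0$ and
\[
 \omega(t):=\sup\{\tau/a(\tau)\mid\tau\in I,\ \tau\le t\},\qquad p_t:=p-|q|\,\omega(t|q|).
\]
Treating the cases $\tau\le t|q|$ and $\tau>t|q|$ separately gives $f(tp_t,tq)=0$. Hence $\dd\delta_{C_a}(0|\ow)(h)=0$ and $r_\eps(t)\le|q|\omega(t|q|)\to0$. So $\delta_{C_a}$ is twice epi-differentiable at $0$ for $\ow$.

Now take $h=(0,3,0)$, $\eps=1$ and $t\in I$. Any $h'=(p,q,s)$ admitted in Definition \ref{def-r} satisfies $t/2\ge s\ge a(t)p+t(q-1)$. Thus $q<5/2$ or $|p|\ge t/a(t)$, and
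\begin{equation}\label{lower-r}
 r_1(t)\ge t/a(t)\quad\text{for small }t\in I.
\end{equation}
For $I=(0,1]$ and $a(\tau)=\tau^\gamma$ with rational $\gamma\in(0,1)$, the set $C_a$ is semialgebraic. It is $\rho$-regular at $0$ for $\ow$ if and only if $\rho(t)=o(t^\gamma)$.
\end{example}

\subsection{Drift of the multipliers}

\begin{definition}\label{def-drift}
Given a system and a point $\ol\in\Lambda$, the drift of the system is
\[
 \rho(t):=t+\max\big\{\dist(\lambda,\aff\Lambda)\ \big|\ \|\lambda-\ol\|\le1,\ \phi(\lambda)\le t^2,\ \|A^*\lambda-\ov\|\le t\big\}.
\]
\end{definition}

By compactness, $\rho(t)\to0$ as $t\downarrow0$. For $R\ge1$, replacing $\lambda$ by $\ol+(\lambda-\ol)/R$ shows that
\begin{equation}\label{scaling}
 \|\lambda-\ol\|\le R,\ \ \phi(\lambda)\le Rt^2,\ \ \|A^*\lambda-\ov\|\le Rt
 \quad\Longrightarrow\quad\dist(\lambda,\aff\Lambda)\le R\rho(t).
\end{equation}
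In the same way, changing $\ol$ or the radius $1$ changes $\rho$ by at most a constant factor. Recall that $\M_{\ox}$ is calm at $\ov$ for $\ol$ if $\dist(\lambda,\Lambda)\le c\|A^*\lambda-\ov\|$ for some $c$ and all $\lambda\in N$ near $\ol$.

\begin{proposition}\label{linear-drift}
Suppose that $\N_K$ is calm at $\oy$, and let $\ol\in\ri\Lambda$. Then $\rho(t)=O(t)$ if and only if $\M_{\ox}$ is calm at $\ov$ for $\ol$. This holds if $\Lambda\cap\ri N\ne\emptyset$ or if $N$ is polyhedral. If $\Lambda=\{\ol\}$, it is equivalent to the SRCQ.
\end{proposition}
\begin{proof}
Near $\ol$ the distances to $\Lambda$ and to $\aff\Lambda$ coincide. So $\rho(t)=O(t)$ implies calmness. For the converse, use a small radius in Definition \ref{def-drift}. By Lemma \ref{calm}(b), each $\lambda$ admitted there is within $O(t)$ of $\lambda':=\Pi_N(\lambda)$. Hence $A^*\lambda'-\ov=O(t)$, and calmness gives $\dist(\lambda,\Lambda)=O(t)$.

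The two sufficient conditions follow from \cite[Corollary 3]{BBL99} and from Hoffman's bound. The last assertion is the argument of \cite[Proposition 2.1]{LSP19}. By polarity, \eqref{SRCQ} means ${\rm Ker}A^*\cap\T_N(\ol)=\{0\}$, that is, $\|\lambda-\ol\|\le c\|A^*(\lambda-\ol)\|$ for some $c$ and all $\lambda\in N$.
\end{proof}

We next combine the calmness theorem of \cite{LSP19} with the facial reduction argument used by Sturm \cite{Sturm00} and Louren\c{c}o \cite{Lourenco21}.

\begin{proposition}\label{holder-drift}
If $K$ is $C^2$-cone reducible at each of its points, then every system over $K$ has drift $\rho(t)=O(t^\gamma)$ with $\gamma=2^{-\dim N}$.
\end{proposition}
\begin{proof}
Through the diffeomorphism \eqref{Phi}, the cone $T$ is $C^2$-cone reducible at its points near the origin, and hence at all its points. So tangent cones inherit the hypothesis.

We prove the following claim by induction on $\dim N$. Let $N=T^\circ$ for an everywhere reducible closed convex cone $T$, and let $E$ be an affine subspace that meets $N$. Then, on bounded sets,
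\begin{equation}\label{EB}
 \dist(\lambda,N\cap E)\le c\,e(\lambda)^{2^{-\dim N}},\qquad e(\lambda):=\dist(\lambda,N)+\dist(\lambda,E).
\end{equation}
If $E$ meets $\ri N$, the bound holds even with exponent one \cite[Corollary 3]{BBL99}. This covers $\dim N=0$.

Otherwise, \cite[Theorem 11.2]{Roc70} gives $h$ and $\beta$ with $\ip{h}{\cdot}=\beta$ on $E$ and $\ip{h}{\cdot}<\beta$ on $\ri N$. Since $N$ is a cone that meets $E$, we get $h\in T$ and $\beta=0$. The cone $N':=N\cap h^\perp=\T_T(h)^\circ$ has smaller dimension than $N$, and $N'\cap E=N\cap E$. For $\lambda':=\Pi_N(\lambda)$ we have
\[
 \sigma(\lambda',T-h)=-\ip{\lambda'}{h}\le\|h\|\,e(\lambda).
\]
Since $\N_T$ is calm at $h$, Lemma \ref{calm}(b) gives $\dist(\lambda,N')\le c\sqrt{e(\lambda)}$ on bounded sets. The induction hypothesis for $N'$ now yields \eqref{EB}.

Finally take $E=\{\lambda\mid A^*\lambda=\ov\}$. By Lemma \ref{calm}(b), each $\lambda$ admitted in Definition \ref{def-drift} has $e(\lambda)=O(t)$, and the result follows.
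\end{proof}

The exponent cannot be bounded away from zero, as a variant of an example in \cite{Sturm00} shows.

\begin{example}\label{ex-system}\rm
Let $K=(\mathbb{S}^2_+)^m$, which is a product of three dimensional Lorentz cones up to isometry. For $\beta=(\beta_0,\dots,\beta_m)$ put
\[
 \lambda(\beta):=\left(-\begin{pmatrix}1&\beta_j\\ \beta_j&\beta_{j-1}\end{pmatrix}\right)_{j=1}^m,
 \qquad E:=\{\lambda(\beta)\mid\beta_0=0\}.
\]
Let $g=A$ be the inclusion of $\X:=(E-E)^\perp$ into $(\mathbb{S}^2)^m$, and take $\ox=0$ and $\ov=A^*\lambda(0)$. A semidefinite matrix with a zero diagonal entry has a zero row. Hence Robinson's CQ holds and $\Lambda=E\cap K^\circ=\{\lambda(0)\}$. The choice $\beta_j=t^{2^{-j}}$ gives a point of $K^\circ$ within distance $t$ of $E$. So $\rho(t)\ge t^{2^{-m}}$ for small $t$.
\end{example}

\section{Graphical derivative of the mapping $\N_\Gamma$}\label{sec3}

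\subsection{The chain rule under the rate condition}

We pass to an exact penalty, as in \cite{MMS21}, and then dualize at each fixed step $t$. Approximate multipliers appear in a related way in the work of Ioffe \cite{Ioffe91}. The rate condition is used once, to discard a cross term in Step 1.

\begin{theorem}\label{chain}
Consider a system with drift $\rho$. Suppose that $K$ is $\rho$-regular at $\oy$ for every $\lambda\in\ri\Lambda$. Then the chain rule holds. In particular, $\N_\Gamma$ is proto-differentiable at $\ox$ for $\ov$ and $D\N_\Gamma(\ox|\ov)=\frac12\partial Q$.
\end{theorem}
\begin{proof}
Fix $d\in\X$, and put $h:=Ad$ and $b:=\frac12g''(\ox)(d,d)$. Let $t\downarrow0$ and $d'\to d$ with $\ox+td'\in\Gamma$. Then $h':=(g(\ox+td')-\oy)/t=Ad'+tb+o(t)$. So for each $\lambda\in\Lambda$,
\[
 \Delta^2_t\delta_\Gamma(\ox|\ov)(d')=\Delta_t^2\delta_K(\oy|\lambda)(h')+2\ip{\lambda}{b}+o(1).
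\]
Hence $\dd\delta_\Gamma(\ox|\ov)(d)\ge Q(d)$. It remains to assume $Q(d)<\infty$ and to find $d_t\to d$ with $\limsup_{t\downarrow0}\Delta_t^2\delta_\Gamma(\ox|\ov)(d_t)\le Q(d)$. In this case $h\in T$, and $\ip{\mu}{h}=\ip{\ov}{d}=0$ for all $\mu\in\aff\Lambda$. We may assume $\ol\in\ri\Lambda$. Define the concave functions
\[
 \Theta_t(\lambda):=\frac{\ip{\lambda}{h}}{t}-\frac{\phi(\lambda)}{t^2}+\ip{\lambda}{b}.
\]

\noindent{\bf Step 1.} \emph{If $t_k\downarrow0$, $\{\lambda_k\}$ is bounded, $\phi(\lambda_k)=O(t_k^2)$ and $A^*\lambda_k-\ov=O(t_k)$, then}
\[
 \limsup_k\Theta_{t_k}(\lambda_k)\le\tfrac12Q(d).
\]
Pass to a subsequence that realizes the upper limit and along which $\lambda_k\to\mu$. Then $\mu\in\Lambda$. Let $\mu_k:=\Pi_{\aff\Lambda}(\lambda_k)$. We have $\mu_k\to\mu$, and $\|\lambda_k-\mu_k\|=O(\rho(t_k))$ by \eqref{scaling}. Fix $s\in(0,1)$ and put $\lambda:=s\mu+(1-s)\ol\in\ri\Lambda$. For large $k$,
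\[
 \lambda-s\mu_k=(1-s)\Big[\ol+\frac{s}{1-s}(\mu-\mu_k)\Big]\in(1-s)\Lambda\subseteq N.
\]
Given $\eps>0$, let $h_k$ attain the recovery distance $r_\eps(t_k)$ for $\lambda$ and $h$. Since $\oy+t_kh_k\in K$, we have $\ip{\lambda-s\mu_k}{h_k}\le0$ and $t_k\ip{\lambda_k}{h_k}\le\phi(\lambda_k)$. Therefore
\begin{align*}
 \frac{s\,\phi(\lambda_k)}{t_k}&\ge s\ip{\lambda_k-\mu_k}{h_k}+\ip{\lambda}{h_k}\\
 &=s\ip{\lambda_k}{h}+s\ip{\lambda_k-\mu_k}{h_k-h}+\ip{\lambda}{h_k}.
\end{align*}
The middle term is $O(\rho(t_k)r_\eps(t_k))=o(t_k)$. Divide by $t_k$, let $k\to\infty$ and then let $\eps\downarrow0$. This gives
\[
 s\limsup_k\Big[\frac{\ip{\lambda_k}{h}}{t_k}-\frac{\phi(\lambda_k)}{t_k^2}\Big]
 \le\tfrac12\dd\delta_K(\oy|\lambda)(h)\le\tfrac12Q(d)-\ip{\lambda}{b}.
\]
Letting $s\uparrow1$ proves the claim.

\medskip
\noindent{\bf Step 2.} \emph{Let $\ell:=\kappa\|\ov\|+1$, $\eta\in(0,1]$ and}
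\begin{equation}\label{mt}
 m_t:=\frac1{t^2}\min_{\|u\|\le\eta}\Big\{\ell\dist\big(\oy+tA(d+u)+t^2b,K\big)-t\ip{\ov}{d+u}\Big\}.
\end{equation}
\emph{Then $\limsup_{t\downarrow0}m_t\le\frac12Q(d)$.}

By \eqref{dual-dist} and the minimax theorem,
\[
 m_t=\max_{\|\lambda\|\le\ell}\big\{\Theta_t(\lambda)-\eta\|A^*\lambda-\ov\|/t\big\}.
\]
Suppose that the claim fails. Then there are $\beta>\frac12Q(d)$, $t_k\downarrow0$ and $\lambda_k$ with $\|\lambda_k\|\le\ell$ and
\[
 \Theta_{t_k}(\lambda_k)\ge\beta+\eta\zeta_k,\qquad\zeta_k:=\|A^*\lambda_k-\ov\|/t_k.
\]
Note that $\Theta_t(\ol)=\ip{\ol}{b}\le\frac12Q(d)<\beta$. Put $R:=(\beta-\ip{\ol}{b})/\eta$. If $\zeta_k\le R$, let $\lambda_k':=\lambda_k$. Otherwise let $\lambda_k':=\ol+(R/\zeta_k)(\lambda_k-\ol)$, so that $\Theta_{t_k}(\lambda_k')\ge\ip{\ol}{b}+\eta R$ by concavity. In both cases
\[
 \Theta_{t_k}(\lambda_k')\ge\beta\quad\text{and}\quad\|A^*\lambda_k'-\ov\|\le Rt_k.
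\]
Since $\ip{\lambda_k'}{h}=\ip{A^*\lambda_k'-\ov}{d}=O(t_k)$, the first inequality forces $\phi(\lambda_k')=O(t_k^2)$. This contradicts Step 1.

\medskip
\noindent{\bf Step 3.} Let $u_t$ attain the minimum in \eqref{mt} and put $x_t:=\ox+t(d+u_t)$. With a constant $c$ independent of $\eta$,
\[
 \|g(x_t)-\oy-tA(d+u_t)-t^2b\|\le c\eta t^2+o(t^2).
\]
Since $h\in T$, we also have $\dist(g(x_t),K)\le t\|A\|\eta+o(t)$. By \eqref{MSCQ}, there is a point $\ox+td_t\in\Gamma$ within distance $\kappa\dist(g(x_t),K)$ of $x_t$. Then $\limsup_t\|d_t-d\|\le(1+\kappa\|A\|)\eta$ and
\[
 -t\ip{\ov}{d_t}\le-t\ip{\ov}{d+u_t}+\ell\dist(g(x_t),K)\le t^2\big(m_t+\ell c\eta+o(1)\big).
\]
By Step 2, $\limsup_t\Delta_t^2\delta_\Gamma(\ox|\ov)(d_t)\le Q(d)+2\ell c\eta$. Letting $\eta$ tend to zero slowly enough with $t$ gives the required directions. The last assertion follows from Lemma \ref{RW}.
\end{proof}

\begin{remark}\rm
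{\bf(a)} Since $\rho(t)\to0$, the theorem applies to every system whose recovery distances are $O(t)$. This recovers the twice epi-differentiability of $\delta_\Gamma$ and the value \eqref{Q} obtained in \cite{MMS21}. We do not assert that the supremum in \eqref{Q} is attained.

{\bf(b)} Suppose that $\N_K$ is calm at $\oy$ and proto-differentiable there for all $\lambda\in\ri\Lambda$. By Proposition \ref{linear-drift}, the chain rule then holds under the SRCQ, under strict complementarity, or if $\N_K(\oy)$ is polyhedral. Parabolic regularity is not needed, and by Example \ref{ex-set} it does not follow from calmness and proto-differentiability.
\end{remark}

In particular, the formula of \cite[Theorem 3.1]{LSP19} does not need cone reducibility.

\begin{corollary}
Suppose that the SRCQ holds for $\ol$, and that $\N_K$ is calm at $\oy$ and proto-differentiable at $\oy$ for $\ol$. Then
\[
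 D\N_\Gamma(\ox|\ov)(d)=\nabla^2\ip{\ol}{g}(\ox)d+A^*D\N_K(\oy|\ol)(Ad)\quad\text{for all }d\in\X.
\]
\end{corollary}
\begin{proof}
Here $\Lambda=\{\ol\}$ and $\rho(t)=O(t)$, so Theorem \ref{chain} applies. The function $\dd\delta_K(\oy|\ol)$ is convex, and its domain is $T\cap\ol^\perp$ by Lemma \ref{calm}(c). Thus \eqref{SRCQ} allows us to compute $\partial Q$ by the chain rule of convex analysis \cite[Theorem 23.9]{Roc70}. Now apply Lemma \ref{RW} to $K$.
\end{proof}

\begin{corollary}
Let $F$ in \eqref{GE} be of class $C^1$, let $F'_p(\overline p,\ox)$ be onto, and let $\ov=-F(\overline p,\ox)$. Under the assumptions of Theorem \ref{chain}, $\mathcal{S}$ is isolated calm at $\overline p$ for $\ox$ if and only if $0\in F'_x(\overline p,\ox)d+\frac12\partial Q(d)$ implies $d=0$.
\end{corollary}
\begin{proof}
The graph of $\mathcal S$ is the inverse image of $\gph\N_\Gamma$ under $(p,x)\mapsto(x,-F(p,x))$, whose derivative at $(\overline p,\ox)$ is onto. By \cite[Exercise 6.7]{RW98}, the stated implication means $D\mathcal{S}(\overline p|\ox)(0)=\{0\}$. This characterizes isolated calmness \cite[Proposition 4.1]{Levy96}.
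\end{proof}

\subsection{Necessity of the rate condition}

Fix a system $(g,K,\ox,\ov)$, a closed convex subset $C$ of a Euclidean space $\Z$, and a pair $(\oz,\ow)\in\gph\N_C$. Let $B_1,\dots,B_m\!:\Z\to\Y$ be linear maps such that each $B_j^*$ is constant on $\Lambda$. This is no restriction when the multiplier is unique. The associated \emph{coupling} is the constraint
\begin{equation}\label{coupling}
 g(x_j)+B_j(z-\oz)\in K\quad(j=1,\dots,m),\qquad z\in C,
\end{equation}
considered at the point $(\ox,\dots,\ox,\oz)$ with the normal $\big(\ov,\dots,\ov,\ \ow+\sum_jB_j^*\ol\big)$. Its multiplier set is $\Lambda^m\times\{\ow\}$, so the chain rule makes sense for it. It satisfies Robinson's CQ whenever the given system does.

\begin{definition}
The system and $(C,\oz,\ow)$ are compatible if the chain rule holds for every coupling \eqref{coupling}.
\end{definition}

\begin{theorem}\label{converse}
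Consider a system with drift $\rho$, and let $(C,\oz,\ow)$ be as above.
\begin{itemize}
\item[(a)] If the chain rule holds for all couplings with $m=2\dim\Z$, then $C$ is $\rho$-regular at $\oz$ for $\ow$.
\item[(b)] Suppose that the system satisfies Robinson's CQ and that $K$ is $\rho$-regular at $\oy$ for all $\lambda\in\ri\Lambda$; the latter holds if $K$ is $C^2$-cone reducible at $\oy$. Then the system and $(C,\oz,\ow)$ are compatible if and only if $C$ is $\rho$-regular at $\oz$ for $\ow$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Suppose not. Then there are $h\ne0$ with $\alpha:=\dd\delta_C(\oz|\ow)(h)<\infty$, numbers $\eps,\nu>0$ and a sequence $t_k\downarrow0$ such that
\begin{equation}\label{bad}
 \rho(t_k)\,r_\eps(t_k)\ge\nu t_k.
\end{equation}
Take $P$ and $\theta$ from Lemma \ref{transversal}, applied to $C$, and put $\tau_k:=\theta t_k$. We may assume that $\rho(t_k)/t_k$ is bounded or tends to infinity.

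In the bounded case put $e:=0$. In the other case let $\lambda_k$ attain the maximum in the definition of $\rho(t_k)$. After passing to a subsequence, the normalized vectors $\lambda_k-\Pi_{\aff\Lambda}(\lambda_k)$ converge to a unit vector $e$. This vector is orthogonal to $\Lambda-\Lambda$, and
\begin{equation}\label{drift-dir}
 \ip{\lambda_k-\ol}{e}=(1+o(1))\rho(t_k).
\end{equation}
Let $n:=\dim\Z$, and let $\xi_1,\dots,\xi_{2n}$ be the images under $P$ and $-P$ of an orthonormal basis of $\Z$. Put
\[
 L:=5\sqrt n/\nu,\qquad B_jz:=L\ip{\xi_j}{z}\,e.
\]
Each $B_j^*$ is constant on $\Lambda$, and $B_jh=0$. So for this coupling the expression \eqref{Q} has the value $\alpha$ in the direction $(0,\dots,0,h)$.

By the chain rule, there are $d_{jk}\to0$ and $h_k\to h$, feasible at step $\tau_k$, such that
\begin{equation}\label{total}
 \Delta^2_{\tau_k}\delta_C(\oz|\ow)(h_k)-\frac2{\tau_k}\sum_{j=1}^{2n}\ip{\ol}{y_{jk}}\to\alpha,
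 \qquad y_{jk}:=Ad_{jk}+B_jh_k.
\end{equation}
Since $d_{jk}\to0$, feasibility gives
\begin{equation}\label{feas}
 \dist(\oy+\tau_ky_{jk},K)=o(\tau_k^2).
\end{equation}
Hence $\ip{\ol}{y_{jk}}\le o(\tau_k)$. The first term in \eqref{total} has lower limit at least $\alpha$. It must therefore tend to $\alpha$, and $\ip{\ol}{y_{jk}}=o(\tau_k)$ for each $j$. Lemma \ref{transversal} gives
\begin{equation}\label{rP}
 r_\eps(t_k)\le2\|Ph_k\|\to0.
\end{equation}
In the bounded case this already contradicts \eqref{bad}.

In the other case, \eqref{feas} and $\phi(\lambda_k)\le\tau_k^2$ give $\ip{\lambda_k}{y_{jk}}\le\tau_k+o(\tau_k)$. Moreover, $\ip{\lambda_k-\ol}{Ad_{jk}}=\ip{A^*\lambda_k-\ov}{d_{jk}}=o(\tau_k)$. Consequently,
\[
 L\ip{\xi_j}{h_k}\ip{\lambda_k-\ol}{e}=\ip{\lambda_k-\ol}{y_{jk}}+o(\tau_k)\le(2+o(1))t_k
 \quad\text{for every }j.
\]
Since $\|Ph_k\|\le\sqrt n\max_j\ip{\xi_j}{h_k}$, relations \eqref{drift-dir} and \eqref{rP} yield
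\[
 \rho(t_k)\,r_\eps(t_k)\le\frac{(4+o(1))\sqrt n}{L}\,t_k=\Big(\frac45+o(1)\Big)\nu t_k.
\]
This again contradicts \eqref{bad}.

\medskip
(b) Necessity is part (a). For sufficiency, consider a coupling. Let $(\lambda_1,\dots,\lambda_m,w)$ be admitted in the definition of its drift at $t$, with center $(\ol,\dots,\ol,\ow)$. Each $\lambda_j$ is then admitted in the definition of $\rho(t)$, so $\dist(\lambda_j,\aff\Lambda)\le\rho(t)$. Since $B_j^*$ is constant on $\aff\Lambda$,
\[
 \|w-\ow\|\le t+\sum_j\|B_j^*(\lambda_j-\ol)\|\le t+\rho(t)\sum_j\|B_j\|.
\]
Thus the coupling is a system with drift $O(\rho(t))$. The set $K^m\times C$ is $\rho$-regular for every multiplier in $(\ri\Lambda)^m\times\{\ow\}$, and Theorem \ref{chain} applies.
\end{proof}

\section{Applications of the rate condition}\label{sec4}

\subsection{Characterization of parabolic regularity}

A \emph{norm cone} is the epigraph of a norm on a finite dimensional space. It is pointed, and hence $C^2$-cone reducible at its vertex. In the next theorem, the implication from (a) to (b) is essentially the result of \cite{MMS21}. The new part is that (c), which involves no formula, implies (a). The lacunary construction borrows an idea from the nondifferentiable projections of Kruskal \cite{Kruskal69} and Shapiro \cite{Shapiro94}.

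\begin{theorem}\label{thm-parabolic}
For a closed convex set $K$ and $\oy\in K$, the following are equivalent.
\begin{itemize}
\item[(a)] $K$ is parabolically derivable and regular at $\oy$.
\item[(b)] For every closed convex set $K_0$ that is $C^2$-cone reducible at a point $\oy_0$, the chain rule holds for every system $(g,K\times K_0,\ox,\ov)$ with $g(\ox)=(\oy,\oy_0)$.
\item[(c)] For every norm cone $K_0$ and every affine $g$ with $g(\ox)=(\oy,0)$ that satisfies Robinson's CQ, the projection onto $g^{-1}(K\times K_0)$ is directionally differentiable at each point that it maps to $\ox$.
\end{itemize}
\end{theorem}
\begin{proof}
Under (a), the recovery distances of $K\times K_0$ are $O(t)$ by Proposition \ref{prop-parabolic}. So (b) follows from Theorem \ref{chain}. By Lemma \ref{RW}, (b) implies (c).

Suppose that (c) holds and (a) fails. By Proposition \ref{prop-parabolic}, there are $\lambda\in N$, $h\ne0$ with $\alpha:=\dd\delta_K(\oy|\lambda)(h)<\infty$, $\eps>0$ and $t_k\downarrow0$ such that $r_\eps(t_k)/t_k\to\infty$. Choose positive numbers $a_k\to0$ with
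\begin{equation}\label{slow}
 a_k\,r_\eps(t_k)/t_k\to\infty.
\end{equation}
Take $P$ and $\theta$ from Lemma \ref{transversal}, put $\tau_k:=\theta t_k$, and assume $\tau_k<1$. By the definition of $\alpha$, there are also $t_k'\downarrow0$ and $h_k'\to h$ with $\Delta^2_{t_k'}\delta_K(\oy|\lambda)(h_k')\to\alpha$.

Select subsequences of $(t_k',h_k')$ and of $(t_k,a_k)$ alternately, starting with the former. Since $Ph_k'\to0$ and $a_k\to0$, we can arrange that
\begin{equation}\label{interlace}
 a_j\|Ph_k'\|\le\tau_j\ \text{ for }j<k,\qquad a_j\le t_k'\ \text{ for }j\ge k.
\end{equation}
Define a norm on $\Y\times\R$ by
\[
 \|(b,q)\|_*:=\max\Big\{|q|,\ \sup_j\big[(1-\tau_j)|q|+a_j\|b\|\big]\Big\},
\]
and let $K_0$ be its epigraph. Let $g(y,q,s):=\big(y,(P(y-\oy),q,s)\big)$ and $\ox:=(\oy,0,0)$, so that
\[
 \Gamma=g^{-1}(K\times K_0)=\big\{(y,q,s)\mid y\in K,\ \|(P(y-\oy),q)\|_*\le s\big\}.
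\]
Robinson's CQ holds, because the origin is the only element of $K_0^\circ$ with last coordinate zero. The vector $\ov:=(\lambda,1,-1)$ belongs to $\N_\Gamma(\ox)$. For a direction $(h',q,s)$ that is feasible at step $t$,
\begin{equation}\label{split}
 \Delta^2_t\delta_\Gamma(\ox|\ov)(h',q,s)=\Delta_t^2\delta_K(\oy|\lambda)(h')+2(s-q)/t,\qquad s\ge q.
\end{equation}

By \eqref{interlace}, $\|(Ph_k',1)\|_*\le1+t_k'\|Ph_k'\|$. So the direction $(h_k',1,1+t_k'\|Ph_k'\|)$ is feasible at step $t_k'$. Together with \eqref{split}, this gives $\dd\delta_\Gamma(\ox|\ov)(h,1,1)=\alpha$.

By (c) and Lemma \ref{RW}, this value is also realized along the steps $\tau_k$, by some directions $(h_k,q_k,s_k)\to(h,1,1)$. Then \eqref{split} forces $\Delta^2_{\tau_k}\delta_K(\oy|\lambda)(h_k)\to\alpha$ and $s_k-q_k=o(\tau_k)$. Feasibility gives
\[
 a_k\|Ph_k\|\le s_k-(1-\tau_k)q_k=O(t_k).
\]
By Lemma \ref{transversal}, $a_kr_\eps(t_k)=O(t_k)$. This contradicts \eqref{slow}.
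\end{proof}

\subsection{Sets compatible with cone reducible constraints}

The norm cone just constructed is used only at its vertex, and it may be irregular elsewhere. We now admit only sets that are reducible everywhere, which is the standing assumption of \cite{LSP19}.

\begin{theorem}\label{thm-reducible}
Let $C$ be a closed convex set and $(\oz,\ow)\in\gph\N_C$. The following are equivalent.
\begin{itemize}
\item[(a)] $(C,\oz,\ow)$ is compatible with every system that satisfies Robinson's CQ and whose set $K$ is $C^2$-cone reducible at each of its points.
\item[(b)] $(C,\oz,\ow)$ is compatible with all the Lorentz cone systems of Example \ref{ex-system}.
\item[(c)] Each recovery distance of $C$ at $\oz$ for $\ow$ is $O(t^{1-\gamma})$ for every $\gamma>0$.
\end{itemize}
If $C$ is semialgebraic, these statements hold for all $\ow\in\N_C(\oz)$ if and only if $C$ is parabolically derivable and regular at $\oz$.
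\end{theorem}
\begin{proof}
Products of semidefinite cones are $C^2$-cone reducible everywhere \cite[Example 3.140]{BS00}, so (a) implies (b). Under (b), Theorem \ref{converse}(a) and Example \ref{ex-system} give $r_\eps(t)=o(t^{1-2^{-m}})$ for all $m$, which is (c). Proposition \ref{holder-drift} and Theorem \ref{converse}(b) show that (c) implies (a).

Let $C$ be semialgebraic and assume (c). Each $r_\eps$ is a finite semialgebraic function of small $t>0$. It therefore vanishes near zero or is asymptotic to $ct^\beta$ with $c>0$, and (c) forces $\beta\ge1$. So (c) is equivalent to the bounds $r_\eps(t)=O(t)$, and Proposition \ref{prop-parabolic} completes the proof.
\end{proof}

Without semialgebraicity, (c) does not imply $r_\eps(t)=O(t)$. To see this, take $I=(0,1]$ and $a(\tau)=1/(1-\log\tau)$ in Example \ref{ex-set}. The next example shows that (c) can fail for a sum of squares constraint.

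\begin{example}\rm
Let $C$ be the cone of nonnegative polynomials of degree at most six in one real variable $u$. Take $\oz=u^6$, $\ip{\ow}{p}=-p(0)$ and $h=u^3$. The polynomial
\[
 u^6+t\big(u^3+t^{1/3}u^2\big)=u^2\big(u^4+tu+t^{4/3}\big)
\]
is nonnegative and vanishes at $0$, so $\dd\delta_C(\oz|\ow)(h)=0$. If $\Delta_t^2\delta_C(\oz|\ow)(h')\le1/4$, then $h'(0)\le t/8$. Evaluating $\oz+th'$ at $u=-(t/2)^{1/3}$ gives, for $t\le1$ and a fixed $c>0$,
\[
 0\le-t^2/4+t^2/8+c\,t^{4/3}\|h'-h\|.
\]
Hence $r_{1/4}(t)\ge t^{2/3}/(8c)$. The system of Example \ref{ex-system} with $m=2$ has drift at least $t^{1/4}$. By Theorem \ref{converse}, the chain rule fails for some coupling of $C$ with this system. That coupling is affine, satisfies Robinson's CQ and has a unique multiplier.
\end{example}

\subsection{Characterization of the SRCQ}

Finally we fix the system and let the convex set vary. This identifies the role of the SRCQ and of the calmness of $\M_{\ox}$, both of which were studied in \cite{LSP19}.

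\begin{theorem}\label{thm-SRCQ}
Consider a system that satisfies Robinson's CQ, and suppose that $K$ is $C^2$-cone reducible at $\oy$. The following are equivalent.
\begin{itemize}
\item[(a)] $\M_{\ox}$ is calm at $\ov$ for some $\ol\in\ri\Lambda$.
\item[(b)] The system is compatible with every $(C,\oz,\ow)$ such that $\N_C$ is proto-differentiable at $\oz$ for $\ow$.
\item[(c)] Statement (b) holds for those $C\subseteq\R^3$ for which $\N_C$ is also calm at $\oz$.
\end{itemize}
If the multiplier is unique, each statement is equivalent to the SRCQ.
\end{theorem}
\begin{proof}
By Proposition \ref{linear-drift}, statement (a) means $\rho(t)=O(t)$, and for a unique multiplier it is the SRCQ. So (a) implies (b) by Lemma \ref{RW} and Theorem \ref{converse}(b). Clearly (b) implies (c).

If (a) fails, choose $t_k\downarrow0$ with $\rho(t_k)\le1$ and $\rho(t_k)/t_k\to\infty$. Use Example \ref{ex-set} with $I=\{t_k\}$ and $a=\rho$. The mapping $\N_{C_a}$ is calm at $0$ and proto-differentiable there for $\ow=(0,0,-1)$. By \eqref{lower-r}, $\rho(t_k)r_1(t_k)\ge t_k$ for large $k$. So $C_a$ is not $\rho$-regular at $0$ for $\ow$, and (c) fails by Theorem \ref{converse}(a).
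\end{proof}

\end{document}
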